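# A short proof of unique solvability for uniformly nonsingular complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chua, Lin and Yi that a complementarity problem over a symmetric cone has exactly one solution when its transformation is uniformly nonsingular. The transformation is assumed to be continuous, rather than continuously differentiable. Through the Nesterov–Todd scaling point, uniform nonsingularity yields one inequality between any two complementary pairs. Uniqueness is immediate from this inequality, and existence follows from it and Brouwer's theorem. The inequality also shows that the solution is a Lipschitz function of the constant term, with Lipschitz constant the reciprocal of the nonsingularity constant.

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $\mathfrak J$, and let $f:\mathfrak J\to\mathfrak J$ be **continuous**. The complementarity problem $\mathrm{NCP}_K(f)$ asks for an $x\in\mathfrak J$ such that

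$$x\in K,\qquad f(x)\in K,\qquad \langle x,f(x)\rangle=0.\tag{1}$$

For $f(x)=l(x)+q$ with $l$ linear, we write $\mathrm{LCP}_K(l,q)$.

Over the nonnegative orthant, the linear problem has a unique solution for every $q$ exactly when $l$ is a **P**-matrix [7]. Several analogues of the **P**-property have been proposed for other symmetric cones, among them those of Gowda, Sznajder and Tao [9] and the Cartesian **P**-property of Chen and Qi [2]. Chua and Yi [6] introduced *uniform nonsingularity* and built a continuation method on it. Chua, Lin and Yi [5, Theorem 5.1] proved that $\mathrm{NCP}_K(f)$ has a unique solution whenever $f$ is continuously differentiable and uniformly nonsingular. Sznajder, Gowda and Tao [19], who credit the uniqueness property to [6], showed that the converse fails even for linear transformations. Miao and Chen [13] proved Lipschitz continuity of the solution map under the uniform Cartesian **P**-property, which is a stronger assumption [5, Theorem 3.1]. Complementarity problems over general closed cones are studied in Yi's thesis [20].

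The proof in [5] takes from [6] the existence and boundedness of a trajectory of solutions to smoothed normal map equations. It then bounds the inverse Jacobians to show that the trajectory converges. Finally, it shows that every solution is an accumulation point of the trajectory, by a perturbation argument involving Peirce subalgebras and Frobenius transformations. This is the proof with which we compare ours; we have not examined the full texts of [19], [20] or the journal version of [6].

In this paper, we compare two solutions directly. For interior points $a,b$ of $K$, the difference $b^{-1}-a^{-1}$ is the image of $a-b$ under one of the operators that appear in the definition of uniform nonsingularity. Moreover, every complementary pair is a limit of pairs $(a,\mu a^{-1})$. These two facts give the inequality of Proposition 3.1, from which Theorem 4.1 follows in a few lines. No derivative of $f$, no solution trajectory and no result of [5] or [6] is used.

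The ingredients are known. The identity for $b^{-1}-a^{-1}$ expresses a property of the scaling point of Nesterov and Todd [16], which is a geometric mean [12]; see [15] for the link between such scalings and quasi-Newton updates. Complementary pairs are approximated with the Chen–Harker–Kanzow–Smale function [1, 11, 18]. The passage from an a priori bound to existence is the usual exceptional family argument (see, e.g., [10]). Over the orthant, Chen and Xiang [4] obtained error bounds by writing a difference of residuals with a diagonal matrix, and our argument is in the same spirit. Our contribution is the use of the scaling point to apply uniform nonsingularity to two solutions at once.

Section 2 collects the standard facts that we need. Section 3 proves the inequality, and Section 4 deduces the main theorem. Section 5, which is not needed for that theorem, gives short proofs of two estimates used in [5] to analyze algorithms. Section 6 concludes.

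## 2. Euclidean Jordan algebras

Our reference for this section is [8]. Throughout, $(\mathfrak J,\circ)$ is a Euclidean Jordan algebra of rank $r$, with unit $e$, associative inner product $\langle\cdot,\cdot\rangle$ and induced norm $\|\cdot\|$. We write $l_x$ for the map $y\mapsto x\circ y$, and $P_x:=2l_x^2-l_{x\circ x}$ for the quadratic representation.

**Theorem 2.1** (Spectral and Peirce decompositions [8, Theorems III.1.2, III.2.1 and IV.2.1]).

(a) *Every $x\in\mathfrak J$ can be written as $x=\sum\lambda_ic_i$ with real $\lambda_i$ and a Jordan frame $\{c_1,\dots,c_r\}$. The cone $K$ is self-dual. We have $x\in K$ if and only if all $\lambda_i\ge0$, and $x\in\operatorname{int}(K)$ if and only if all $\lambda_i>0$.*

(b) *Each Jordan frame determines an orthogonal decomposition $\mathfrak J=\bigoplus_{i\le j}\mathfrak J_{ij}$, where $\mathfrak J_{ii}=\mathbb Rc_i$ and $l_{c_k}$ acts on $\mathfrak J_{ij}$ as multiplication by $(\delta_{ik}+\delta_{jk})/2$.*

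Inverses and square roots of elements of $\operatorname{int}(K)$ are taken eigenvalue by eigenvalue.

**Proposition 2.1** ([8, Propositions II.3.3 and III.2.2]). *If $u,v\in\operatorname{int}(K)$, then $P_uv\in\operatorname{int}(K)$, and*

$$P_{P_uv}=P_uP_vP_u,\qquad (P_uv)^{-1}=P_u^{-1}v^{-1},\qquad P_u^{-1}=P_{u^{-1}}.$$

We call $(x,s)$ a *complementary pair* if $x,s\in K$ and $\langle x,s\rangle=0$.

**Theorem 2.2** (Moreau decomposition [14]). *For each $z\in\mathfrak J$ there is exactly one complementary pair $(x,s)$ with $x-s=z$, and it has $x=\operatorname{Proj}_K(z)$.*

**Remark 2.1.** If $z=\sum\lambda_ic_i$ is a spectral decomposition, then this pair is $x=\sum\lambda_i^+c_i$, $s=\sum(-\lambda_i)^+c_i$, where $\lambda^+:=\max\{\lambda,0\}$. Indeed, these two elements are complementary and differ by $z$.

## 3. Uniform nonsingularity and complementary pairs

Let $\mathcal D$ be the set of linear maps on $\mathfrak J$ that, for some Jordan frame, act on each $\mathfrak J_{ij}$ as multiplication by a number $d_{ij}\ge0$. We call the $d_{ij}$ the *multipliers*. Clearly $\mu D+\lambda I\in\mathcal D$ whenever $D\in\mathcal D$ and $\mu,\lambda\ge0$. The following is [5, Definition 3.1], with $d_{ii}$ in place of $d_i$.

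**Definition 3.1.** The transformation $f:\mathfrak J\to\mathfrak J$ is **uniformly nonsingular** with constant $\alpha>0$ if

$$\|f(x)-f(y)+D(x-y)\|\ge\alpha\|x-y\|\qquad\text{for all }x,y\in\mathfrak J\text{ and }D\in\mathcal D.\tag{2}$$

We first restate the scaling property of Nesterov and Todd [16] in terms of $\mathcal D$, and include its proof.

**Lemma 3.1.** *For any $a,b\in\operatorname{int}(K)$ there is a $D\in\mathcal D$ such that*

$$D(a-b)=b^{-1}-a^{-1}.$$

*Proof.* Let $u=b^{1/2}$, $v=(P_u^{-1}a)^{1/2}$ and $w=P_uv$. By Proposition 2.1, these elements lie in $\operatorname{int}(K)$, and

$$P_wb^{-1}=P_uP_vP_ub^{-1}=P_uP_ve=P_u(v\circ v)=a.$$

Taking inverses gives $P_w^{-1}b=a^{-1}$. Hence $D:=P_w^{-1}$ sends $a$ to $b^{-1}$ and $b$ to $a^{-1}$.

Let $w=\sum w_ic_i$ be a spectral decomposition. By Theorem 2.1(b), $P_w$ acts on $\mathfrak J_{ij}$ as multiplication by

$$2\Big(\frac{w_i+w_j}{2}\Big)^2-\frac{w_i^2+w_j^2}{2}=w_iw_j>0.$$

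Thus $D\in\mathcal D$. $\square$

Passing to the boundary of the cone gives our basic inequality.

**Proposition 3.1.** *Let $f$ be continuous and uniformly nonsingular with constant $\alpha$. For any complementary pairs $(x,s)$ and $(y,t)$, and any $\lambda\ge0$,*

$$\alpha\|x-y\|\le\big\|\big(f(x)+\lambda x-s\big)-\big(f(y)+\lambda y-t\big)\big\|.\tag{3}$$

*Proof.* Let $x-s=\sum\lambda_ic_i$ be a spectral decomposition. For $\mu>0$, set

$$a_\mu:=\sum\frac{\sqrt{\lambda_i^2+4\mu}+\lambda_i}{2}\,c_i\in\operatorname{int}(K),\qquad\text{so that}\qquad \mu a_\mu^{-1}=\sum\frac{\sqrt{\lambda_i^2+4\mu}-\lambda_i}{2}\,c_i .$$

By Remark 2.1, $(a_\mu,\mu a_\mu^{-1})\to(x,s)$ as $\mu\downarrow0$. In the same way, we obtain $b_\mu\in\operatorname{int}(K)$ with $(b_\mu,\mu b_\mu^{-1})\to(y,t)$.

Let $D_\mu$ be given by Lemma 3.1 for $a_\mu$ and $b_\mu$. Inequality (2), with $D=\mu D_\mu+\lambda I$, reads

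$$\alpha\|a_\mu-b_\mu\|\le\big\|f(a_\mu)-f(b_\mu)+\lambda(a_\mu-b_\mu)+\mu b_\mu^{-1}-\mu a_\mu^{-1}\big\|.$$

Letting $\mu\downarrow0$ gives (3). $\square$

## 4. GUS-property

We now prove the main theorem. Its case $q=0$, for continuously differentiable $f$, is [5, Theorem 5.1].

**Theorem 4.1.** *Let $f:\mathfrak J\to\mathfrak J$ be continuous and uniformly nonsingular with constant $\alpha$. Then, for every $q\in\mathfrak J$, the problem $\mathrm{NCP}_K(f+q)$ has exactly one solution $x(q)$. Moreover,*

$$\|x(q)-x(q')\|\le\frac1\alpha\|q-q'\|\qquad\text{for all }q,q'\in\mathfrak J.\tag{4}$$

*Proof.* Suppose that $x$ solves $\mathrm{NCP}_K(f+q)$ and $y$ solves $\mathrm{NCP}_K(f+q')$. Applying (3) with $\lambda=0$ to the pairs $(x,f(x)+q)$ and $(y,f(y)+q')$ gives $\alpha\|x-y\|\le\|q-q'\|$. This proves uniqueness and (4).

For existence we may assume $q=0$, since $f+q$ also satisfies (2). Fix $R>\|f(0)\|/\alpha$ and let $g(x):=\operatorname{Proj}_K(x-f(x))$. The continuous map

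$$x\mapsto \frac{g(x)}{\max\{1,\|g(x)\|/R\}}$$

sends the closed ball of radius $R$ about $0$ into itself. By Brouwer's theorem it has a fixed point $x$. Thus $g(x)=(1+\lambda)x$ for some $\lambda\ge0$, and $\lambda=0$ unless $\|x\|=R$.

By Theorem 2.2, $g(x)$ is complementary to

$$s:=g(x)-(x-f(x))=f(x)+\lambda x,$$

and therefore so is $x$. Applying (3) to $(x,s)$ and $(0,0)$ gives $\alpha\|x\|\le\|f(0)\|$. Hence $\|x\|<R$, so $\lambda=0$ and $s=f(x)$. This means that $x$ satisfies (1). $\square$

Recall that a linear transformation $l$ has the *globally unique solvability* (**GUS**) *property* if $\mathrm{LCP}_K(l,q)$ has exactly one solution for each $q$. We recover [5, Corollary 5.1], together with a Lipschitz bound.

**Corollary 4.1.** *A linear transformation that is uniformly nonsingular with constant $\alpha$ has the **GUS**-property, and its solution map is Lipschitz continuous with constant $1/\alpha$.*

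**Remark 4.1.** The constant in (4) cannot be lowered in general. The map $f(x)=\alpha x$ satisfies (2), and for it $x(q)=\operatorname{Proj}_K(-q)/\alpha$.

## 5. Applications to numerical methods

In [5, Section 4], uniform nonsingularity enters the analysis of the methods of Chen and Tseng [3] and of Qi, Sun and Sun [17] through two estimates. One bounds a neighborhood of the smoothing path, and the other bounds the inverses of the Newton operators. We reprove these two estimates. We do not revisit the derivation of convergence from them.

**Proposition 5.1.** *Let $f$ be continuous and uniformly nonsingular, and let $\beta,\mu_0,M>0$. Suppose that the maps $p_\mu:\mathfrak J\to\mathfrak J$ satisfy $\|p_\mu(z)-\operatorname{Proj}_K(z)\|\le M$ for all $z\in\mathfrak J$ and $\mu\in(0,\mu_0]$. Then the set of $(\mu,x,y)\in(0,\mu_0]\times\mathfrak J\times\mathfrak J$ with*

$$\|x-p_\mu(x-y)\|\le\beta\mu\qquad\text{and}\qquad\|f(x)-y\|\le\beta\mu$$

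*is bounded.*

*Proof.* For such a triple, $h:=x-\operatorname{Proj}_K(x-y)$ has norm at most $\beta\mu_0+M$. By Theorem 2.2, $(x-h,y-h)$ is a complementary pair. The translate $f(\cdot+h)$ satisfies (2) with the same constant $\alpha$ as $f$. Applying (3) to this translate, with $\lambda=0$ and the pairs $(x-h,y-h)$ and $(0,0)$, gives

$$\alpha\|x-h\|\le\|f(x)-y+h-f(h)\|\le\beta\mu_0+\|h\|+\|f(h)\|.$$

As $f$ is continuous, $x$ is bounded independently of the triple. Hence so are $f(x)$ and $y$. $\square$

**Remark 5.1.** The smoothing maps in [5] apply the function $\zeta\mapsto\int(\zeta-\mu\tau)^+d(\tau)\,d\tau$ to the eigenvalues, where $d$ is a probability density with $B:=\int|\tau|\,d(\tau)\,d\tau<\infty$. This function differs from $\zeta^+$ by at most $\mu B$. We may therefore take $M=\mu_0B\|e\|$, which gives [5, Proposition 4.3].

**Proposition 5.2.** *Let $f$ be uniformly nonsingular with constant $\alpha$ and differentiable at $x$, with Jacobian $A$. If $D\in\mathcal D$ has all its multipliers in $[0,1]$, then*

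$$\|u\|\le\Big(1+\frac{\|I-A\|}{\alpha}\Big)\,\|(DA+I-D)u\|\qquad\text{for all }u\in\mathfrak J.$$

*Proof.* Apply (2) to $x+\tau v$ and $x$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\|(A+E)v\|\ge\alpha\|v\|$ for all $E\in\mathcal D$ and $v\in\mathfrak J$.

By continuity, we may assume that the multipliers of $D$ lie in $(0,1]$, so that $E:=D^{-1}-I\in\mathcal D$. Let $h=(DA+I-D)u$ and $v=u-h$. Then $v=D(I-A)(v+h)$, which rearranges to $(A+E)v=(I-A)h$. Hence $\alpha\|v\|\le\|I-A\|\,\|h\|$, and the claim follows from $u=v+h$. $\square$

On a set where the Jacobian has norm at most $m$, this gives [5, Lemma 4.2] with the constant $\alpha/(\alpha+1+m)$.

## 6. Conclusion

For a continuous, uniformly nonsingular transformation on a Euclidean Jordan algebra, we derived existence, uniqueness and Lipschitz dependence of the solution from the single inequality (3). The proof of Theorem 4.1 invokes (2) only at interior points of $K$, and only for operators $P_w+\lambda I$ with $w\in\operatorname{int}(K)$ and $\lambda\ge0$. The theorem therefore remains true for continuous $f$ when (2) is assumed only for these points and operators.
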